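\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=2.7cm]{geometry}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue,breaklinks]{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\calL}{{\mathcal L}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\sA}{{\mathscr A}}
\newcommand{\sO}{{\mathscr O}^\theta_Y}
\newcommand{\sW}{{\mathscr W}^\theta_Y}
\newcommand{\sR}{{\mathscr R}^\theta_Y}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
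\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Kato's theorem and admissibility]{On Kato's theorem in $r$-uniformly smooth spaces and the admissibility of observation operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend Kato's theorem on the fractional domains of an $m$-accretive operator and its adjoint, in its real interpolation form, from Hilbert spaces to $r$-uniformly smooth Banach spaces. For $0<\al<1-1/r$, the domain of the operator determines its extrapolation spaces of order $-\al$ and the interpolation spaces of order $\al$ of its adjoint. Conversely, in dimension at least two, a uniform estimate of this kind forces the norm to be $1/(1-\al)$-uniformly smooth. We then study relatively continuous families of generators of analytic, uniformly quasi-contractive semigroups with a common domain on an $r$-uniformly smooth space. Without maximal regularity or a Dini condition, we prove that the validity of the $L^\theta$-Weiss conjecture depends only on the domain. If the space is also $q$-uniformly convex and $\theta\ge q$, the conjecture holds, so that admissibility is invariant under all perturbations within this class, including large ones of top order. For $1<\theta<q$ we obtain the same invariance under a weak Dini condition and a uniformly bounded $H^\infty$-calculus of angle less than $\pi/2$.
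\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

We ask to what extent the admissible observation operators of a parabolic system are determined by the domain of its generator. The question is suggested by the work of El Mennaoui, Hadd and Kharou \cite{EHK22}. It leads to a Banach space version of Kato's theorem on accretive operators, which is our main result.

Let us fix the setting. Let $X$, $D$ and $Y$ be complex Banach spaces, with $D$ densely and continuously embedded in $X$, and let $1<\theta<\infty$. If $-A:D\to X$ generates a $C_0$-semigroup, then $\sO(A)$ denotes the set of $L^\theta$-admissible observation operators, that is, of those $C\in\calL(D,Y)$ for which $\int_0^1\|Ce^{-tA}x\|^\theta dt\le c^\theta\|x\|^\theta$ on $D$. For the non-autonomous system
\begin{equation}\label{system}
\dot u(t)+A(t)u(t)=0,\quad u(s)=x,\qquad y(t)=Cu(t),\qquad t\in[s,\tau],
\end{equation}
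the set $\sO(A(\cdot))$ is defined in the same way by means of the evolution family, see Definition \ref{def-adm}. An admissible operator satisfies the Weiss condition, which can be written as
\begin{equation}\label{weiss}
\|Cx\|_Y\le c\,\|x\|^{1-1/\theta}\|x\|_D^{1/\theta}\qquad(x\in D).
\end{equation}
The $L^\theta$-Weiss conjecture is said to hold for a system if \eqref{weiss} is also sufficient, for every $Y$. For an analytic semigroup this is equivalent to a Littlewood--Paley estimate, by results of Le Merdy \cite{LM03} for $\theta=2$ and of \cite{HK07,BDE10} for general $\theta$.

Hadd and Idrissi \cite{HI06} proved that $\sO(A)=\sO(A+P)$ if $P$ is itself admissible. Kharou \cite{Kh22} reduced admissibility for \eqref{system} to admissibility for each operator $A(t)$, assuming maximal regularity and a Dini type condition on $A(\cdot)$. Under the same assumptions, \cite[Theorem 4.6]{EHK22} gives invariance under non-autonomous Miyadera--Voigt perturbations, and \cite[Corollary 4.9]{EHK22} compares two generators whose difference is bounded on a trace space. By \eqref{weiss}, the autonomous perturbations covered by these results are all of lower order.

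For perturbations of top order there is a basic obstacle. Admissibility is an estimate in the norm of $X$, which is an endpoint of the scale between $X$ and $D$. To make $X$ an interior point one needs spaces of negative order, and these depend on the operator. Information on a second order, typically a negative one, is therefore a hypothesis in the comparison theorems of \cite{KKW06} and in the extrapolation method of \cite[Chapter V]{A95}. In Hilbert spaces, accretivity supplies this information. Indeed, Kato \cite{K61} proved that $D(A^{*\al})=D(A^\al)$ for $m$-accretive $A$ and $0<\al<1/2$, and Lions \cite{L62} showed that this can fail for $\al=1/2$. In a Banach space $A$ and $A^*$ act on different spaces, and we know of no earlier counterpart of Kato's theorem there.

Let $X$ be $r$-uniformly smooth, and let $Jx$ be the norming functional of a unit vector $x$. Theorem \ref{kato} states that, for every $m$-accretive $A$, $0<\al<1-1/r$ and $1\le\nu\le\infty$,
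\begin{equation}\label{intro-kato}
\big\|t^\al(I+tA)^{-1}h\big\|_{L^\nu(dt/t)}\approx
\Big\|t^\al\sup_{\|x\|=1,\ t\|Ax\|\le1}|\langle h,Jx\rangle|\Big\|_{L^\nu(dt/t)}.
\end{equation}
The left side is the extrapolation norm of order $-\al$, while the right side involves $A$ only through the numbers $\|Ax\|$. For $m$-accretive $A$ and $B$ and the same parameters, it follows that
\begin{equation}\label{intro-adj}
D(A)=D(B)\quad\Longrightarrow\quad (X^*,D(A^*))_{\al,\nu}=(X^*,D(B^*))_{\al,\nu}.
\end{equation}
Neither analyticity nor a functional calculus is assumed. In a Hilbert space, the choice $B=(A^*A)^{1/2}$ and $\nu=2$ gives back Kato's theorem. In other spaces our statement concerns real interpolation spaces, and we do not claim equality of the domains of fractional powers. By Theorem \ref{converse}, the range of $\al$ is dictated, up to its endpoint, by the smoothness of the norm in every Banach space of dimension at least two. On $L^p(0,1)$, $1<p<\infty$, the critical order is $\min\{1/2,1-1/p\}$.

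We apply this to \eqref{system} on an $r$-uniformly smooth space. We assume that $A(\cdot)$ is relatively continuous and that the operators $-A(t)$ generate analytic semigroups which are uniformly quasi-contractive for real times, see {\bf(H1)} in Section \ref{sec:4}. This is the setting in which Arendt, Chill, Fornaro and Poupaud \cite{ACFP07} obtained an evolution family on $X$, but without their assumption of maximal regularity. We show that the Littlewood--Paley norms of the solutions depend, up to equivalence, only on $X$ and $D$ (Theorem \ref{LP}). Hence so does the validity of the Weiss conjecture (Theorem \ref{weiss-thm}). If $X$ is also $q$-uniformly convex and $\theta\ge q$, then the conjecture holds, and
\begin{equation}\label{intro-inv}
\sO(A(\cdot))=\sO(A(\cdot)+P(\cdot))=\sO(A(t_0))\qquad(t_0\in[0,\tau])
\end{equation}
whenever both families satisfy {\bf(H1)}. On $L^p$ this covers all $\theta\ge\max\{2,p\}$. For $\theta<q$ the Weiss conjecture can fail. In that range we prove \eqref{intro-inv} by means of a different criterion, which again involves only $X$ and $D$. Here we assume in addition a weak Dini condition and a uniformly bounded $H^\infty$-calculus (Theorem \ref{small}). Contractivity is not assumed in \cite{EHK22,Kh22}, so their results are not special cases of ours.

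Section \ref{sec:2} collects the background. Section \ref{sec:3} contains Kato's theorem and its converse. The evolution family is constructed and estimated in Section \ref{sec:4}, and admissibility is treated in Section \ref{sec:5}. We close with two examples in Section \ref{sec:6}.

\section{Preliminaries on accretive operators and interpolation spaces}\label{sec:2}

We write $L^\nu_*(I)$ for $L^\nu(I,dt/t)$ and omit $I$ if $I=(0,\infty)$. Conjugate exponents are marked with a prime. The symbols $\lesssim$ and $\approx$ denote inequalities and equivalences up to constants.

\begin{definition}
Let $1<r\le2\le q<\infty$. The space $X$ is \emph{$r$-uniformly smooth} if there is $c>0$ such that $\|x+h\|+\|x-h\|\le2+c\|h\|^r$ whenever $\|x\|=1$ and $h\in X$. It is \emph{$q$-uniformly convex} if there is $c>0$ such that $\|\frac{x+y}2\|\le1-c\|x-y\|^q$ whenever $\|x\|,\|y\|\le1$.
\end{definition}

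For $1<p<\infty$, the spaces $L^p$ and the Schatten classes $S^p$ have these properties with $r=\min\{2,p\}$ and $q=\max\{2,p\}$, see \cite{BCL94}.

Let $X$ be $r$-uniformly smooth, let $\|x\|=1$, and let $Jx\in X^*$ satisfy $\|Jx\|=\langle x,Jx\rangle=1$. Let $\|y^*\|\le1$ and $d=1-\re\langle x,y^*\rangle$. Testing $x+h$ with $Jx$ and $x-h$ with $y^*$, where $\|h\|=\eps$, gives $\eps\|Jx-y^*\|\le d+c\eps^r$. Letting $\eps\downarrow d^{1/r}$, we obtain, with $c_0=1+c$,
\begin{equation}\label{smooth}
\|Jx-y^*\|\le c_0\big(1-\re\langle x,y^*\rangle\big)^{1/r'}\qquad(\|y^*\|\le1).
\end{equation}
In particular $Jx$ is unique, and $\|Jx-Jy\|\le c_0\|x-y\|^{1/r'}$ for unit vectors $x,y$.

An operator $A$ is \emph{$m$-accretive} if $-A$ generates a $C_0$-semigroup of contractions. Then $\re\langle Ax,Jx\rangle\ge0$ for unit vectors $x\in D(A)$. For $t>0$ we put
\[
R_A(t)=(I+tA)^{-1},\qquad Q_A(t)=I-R_A(t)=tAR_A(t),
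\]
and we drop the index when there is only one operator. We have $\|R(t)\|\le1$, $\|Q(t)\|\le2$ and
\begin{gather}
R(t)-R(2t)=Q(t)R(2t),\qquad 2Q(t)-Q(2t)=Q(2t)Q(t),\label{id1}\\
Q(s)R(t)=\tfrac st\,Q(t)R(s),\qquad (I+sA)R(t)=\tfrac st I+\big(1-\tfrac st\big)R(t).\label{id2}
\end{gather}
For $s\le t$ the last operator is a contraction. Hence $t\mapsto\|R(t)x\|$ is nonincreasing. For $0<\al<1$, $1\le\nu\le\infty$, $h\in X$ and $x^*\in X^*$, define
\[
|h|_{A,\al,\nu}=\big\|t^\al R_A(t)h\big\|_{L^\nu_*},\qquad
[x^*]_{A,\al,\nu}=\big\|t^{-\al}Q_A(t)^*x^*\big\|_{L^\nu_*}.
\]
If $A$ is invertible, then $\|Q_A(t)y\|$ is comparable with the $K$-functional of $(X,D(A))$, and likewise for $A^*$. In that case $[\,\cdot\,]_{A,\al,\nu}$ is finite exactly on $(X^*,D(A^*))_{\al,\nu}$, where it is an equivalent norm. Moreover $|h|_{A,\al,\nu}\approx\|A^{-1}h\|_{(X,D(A))_{1-\al,\nu}}$ is the norm of the extrapolation space of order $-\al$. For these and the following facts on real interpolation we refer to \cite[Chapter 1]{T78} and \cite[Chapters 1, 2]{L95}.

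\begin{definition}
For $M\ge1$, let $\sA(M)$ be the set of all $A\in\calL(D,X)$ such that $-A$, with domain $D$, generates an analytic semigroup and
\[
\|e^{-tA}\|\le e^{-t},\quad\|tAe^{-tA}\|\le M,\quad M^{-1}\|x\|_D\le\|Ax\|\le M\|x\|_D\qquad(t>0,\ x\in D).
\]
We put $\sA=\bigcup_M\sA(M)$.
\end{definition}

Let $\|\cdot\|_{\beta,\nu}$ be the norm of $(X,D)_{\beta,\nu}$. It is lower semicontinuous as a function on $X$ with values in $[0,\infty]$. We abbreviate $X_\ga=(X,D)_{\ga,1}$ for $0<\ga<1$ and $X_0=X$, with norms $\|\cdot\|_\ga$. For $A\in\sA(M)$, $0<\beta<1$ and $0\le\ga\le\si<1$,
\begin{gather}
\|y\|_{\beta,\nu}\approx\big\|t^{-\beta}Q_A(t)y\big\|_{L^\nu_*}\approx\big\|t^{1-\beta}Ae^{-tA}y\big\|_{L^\nu_*},\label{norms}\\
\|e^{-tA}y\|_\si\lesssim t^{\ga-\si}\|y\|_\ga,\qquad\|Ae^{-tA}y\|_\si\lesssim t^{\beta-\si-1}\|y\|_{\beta,\nu}.\label{smoothing0}
\end{gather}
The constants depend on $A$ only through $M$.

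The \emph{Littlewood--Paley norm} of $x$ is $N_\theta(A,x)=\|\varphi\|_{L^\theta_*}$, where $\varphi(t)=\|tAe^{-tA}x\|$. For $0<\ga<1$, \eqref{norms} gives
\[
\varphi(2t)\lesssim t^\ga\|e^{-tA}x\|_{\ga,\nu}\lesssim\int_0^\infty\frac{\varphi((1+\la)t)}{\la^\ga(1+\la)}\,d\la .
\]
Moreover $e^t\|Ae^{-tA}x\|$ is nonincreasing. Hence, for each fixed $\delta\in(0,\infty]$ and uniformly in $A\in\sA(M)$,
\begin{equation}\label{LP0}
\big\|t^\ga\|e^{-tA}x\|_{\ga,\nu}\big\|_{L^\theta_*(0,\delta)}\approx N_\theta(A,x).
\end{equation}

The next estimate is known for vector-valued heat, diffusion and analytic regular contraction semigroups, see \cite{HN19,X18,X21}. Our proof uses the firm nonexpansiveness of resolvents, a property which goes back to Bruck \cite{B73}.

\begin{proposition}\label{LPS}
If $X$ is $q$-uniformly convex and $\theta\ge q$, then $N_\theta(A,x)\lesssim\|x\|$ for $x\in X$, uniformly in $A\in\sA(M)$.
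\end{proposition}
\begin{proof}
Let $x\ne0$, $y=R(t)x$ and $z=R(2t)x$. Then $\|z\|\le\|y\|\le\|x\|$ and $z=(I+tA)R(3t/2)\frac{y+z}2$. By \eqref{id2} and uniform convexity,
\[
\|z\|\le\big\|\tfrac{y+z}2\big\|\le\|y\|-c\|x\|^{1-q}\|y-z\|^q .
\]
Since $\int_0^\infty(\|R(t)x\|-\|R(2t)x\|)\,dt/t\le\|x\|\log2$, it follows that $\|R(t)x-R(2t)x\|_{L^q_*}\lesssim\|x\|$. Now
\[
tAe^{-tA}=(I+tA)(I+2tA)e^{-tA}\,\big(R(t)-R(2t)\big),
\]
and $(I+tA)(I+2tA)e^{-tA}$ is uniformly bounded. This settles the case $\theta=q$. The other cases follow because $\|tAe^{-tA}\|\le M$.
\end{proof}

\section{Kato's theorem and the stability of extrapolation spaces}\label{sec:3}

In a smooth space, a projection of norm one is determined by its range, see \cite{CS70}. The results of this section can be read as a quantitative version of this fact, with resolvents in place of projections.

We first show that $J$ carries regularity for $A$ to regularity for $A^*$. The proof uses the doubling identity behind Marchaud's inequality, compare \cite{D88}.

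\begin{lemma}\label{J-reg}
Let $X$ be $r$-uniformly smooth, $A$ be $m$-accretive, $b>1/r$ and $L,t>0$. If $\|x\|=1$ and $\|Q(2^{-j}t)x\|\le L2^{-jb}$ for all integers $j\ge0$, then
\[
\|Q(2^{-j}t)^*Jx\|\le K2^{-j/r'}\qquad(j\ge0),
\]
where $K$ depends only on $r$, $c_0$, $b$ and $L$.
\end{lemma}
\begin{proof}
Put $Q_j=Q(2^{-j}t)$ and $e_j=\re\langle Q_jx,Jx\rangle\in[0,2]$. Applying \eqref{smooth} to $y^*=R(2^{-j}t)^*Jx$, we get
\begin{equation}\label{energy}
\|Q_j^*Jx\|\le c_0e_j^{1/r'}.
\end{equation}
By \eqref{id1}, $2Q_{j+1}-Q_j=Q_jQ_{j+1}$. Therefore
\[
2e_{j+1}-e_j=\re\langle Q_{j+1}x,Q_j^*Jx\rangle\le c_0L2^{-jb}e_j^{1/r'}.
\]
For $f_j=2^je_j$ this reads $f_{j+1}\le f_j+c_0L2^{-j(b-1/r)}f_j^{1/r'}$, and so
\[
1+f_{j+1}\le\big(1+c_0L2^{-j(b-1/r)}\big)(1+f_j).
\]
The product of these factors converges since $b>1/r$. Hence $(f_j)$ is bounded, and \eqref{energy} gives the claim.
\end{proof}

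For $h\in X$ and $t>0$ we define, with the convention $\sup\emptyset=0$,
\[
d_A(t,h)=\sup\big\{|\langle h,Jx\rangle|:\ x\in D(A),\ \|x\|=1,\ t\|Ax\|\le1\big\}.
\]
This is a nonincreasing function of $t$. We come to the main result of the paper.

\begin{theorem}\label{kato}
Let $X$ be $r$-uniformly smooth, $0<\al<1/r'$ and $1\le\nu\le\infty$. There is a constant $K$, depending only on $r$, $c_0$ and $\al$, such that every $m$-accretive operator $A$ on $X$ satisfies
\[
K^{-1}|h|_{A,\al,\nu}\le\big\|t^\al d_A(t,h)\big\|_{L^\nu_*}\le K|h|_{A,\al,\nu}\qquad(h\in X).
\]
\end{theorem}
\begin{proof}
Let $h\ne0$, $d(t)=d_A(t,h)$ and $m(t)=\|R(t)h\|\in(0,\|h\|]$. Since $R(s)h\to h$ as $s\to0$, \eqref{id1} gives $h=R(t)h+\sum_{j\ge0}Q(2^{-j-1}t)R(2^{-j}t)h$. Thus, for $x^*\in X^*$,
\begin{equation}\label{expansion}
|\langle h,x^*\rangle|\le m(t)\|x^*\|+\sum_{j\ge0}m(2^{-j}t)\,\|Q(2^{-j-1}t)^*x^*\|.
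\end{equation}
If $\|x\|=1$ and $t\|Ax\|\le1$, then Lemma \ref{J-reg} applies with $b=L=1$. Taking $x^*=Jx$ in \eqref{expansion}, we find $d(t)\lesssim\sum_{j\ge0}2^{-j/r'}m(2^{-j}t)$. The second inequality of the theorem follows, because $dt/t$ is invariant under dilations and $\al<1/r'$.

For the first inequality, fix $a\in(\al,1/r')$. Call $t>0$ \emph{good} if $m(2^{-j}t)\le2^{ja}m(t)$ for all $j\ge0$. We claim that there is an integer $N$, depending only on $r$, $c_0$ and $a$, such that
\begin{equation}\label{good}
m(t)\le2\,d(2^{-N}t)\qquad\text{for all good }t.
\end{equation}
Let $t$ be good and $x=R(t)h/m(t)$. Then $h=m(t)(x+tAx)$, so accretivity yields
\begin{equation}\label{coercive}
\re\langle h,Jx\rangle\ge m(t).
\end{equation}
By the first identity in \eqref{id2},
\begin{equation}\label{x-reg}
\|Q(2^{-j}t)x\|=\frac{2^{-j}}{m(t)}\big\|Q(t)R(2^{-j}t)h\big\|\le2\cdot2^{-j(1-a)}\qquad(j\ge0).
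\end{equation}
Let $N$ be so large that $\eps:=2\cdot2^{-N(1-a)}\le1/2$. Put $\tilde y=R(2^{-N}t)x$ and $y=\tilde y/\|\tilde y\|$. By \eqref{x-reg} we have $\|x-\tilde y\|\le\eps$, hence $\|\tilde y\|\ge1/2$ and
\[
\|x-y\|\le2\eps,\qquad 2^{-N}t\|Ay\|\le2\eps\le1,\qquad\|Q(2^{-j}t)y\|\le4\cdot2^{-j(1-a)}.
\]
Since $1-a>1/r$, Lemma \ref{J-reg} applies to $x$ and to $y$, with a constant independent of $N$. The functional $x^*=Jx-Jy$ therefore satisfies
\[
\|x^*\|\lesssim\eps^{1/r'},\qquad\|Q(2^{-j-1}t)^*x^*\|\lesssim\min\{\eps,2^{-j}\}^{1/r'}.
\]
We insert this in \eqref{expansion} and use again that $t$ is good:
\[
|\langle h,Jx-Jy\rangle|\lesssim m(t)\sum_{j\ge0}2^{ja}\min\{\eps,2^{-j}\}^{1/r'}\lesssim\eps^{1/r'-a}\,m(t).
\]
For $N$ large enough, the left side is thus at most $m(t)/2$. Then \eqref{coercive} gives $m(t)\le2|\langle h,Jy\rangle|\le2d(2^{-N}t)$, which is \eqref{good}.

Now let $t>0$ be arbitrary. The positive sequence $(2^{-ka}m(2^{-k}t))_{k\ge0}$ tends to zero, so it attains its maximum at some $k$. For this $k$ the point $2^{-k}t$ is good, and
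\[
m(t)\le2^{-ka}m(2^{-k}t)\le2\sum_{j\ge0}2^{-ja}d(2^{-j-N}t).
\]
Multiply by $t^\al$ and take the $L^\nu_*$-norm. The resulting series converges because $\al<a$.
\end{proof}

\begin{corollary}\label{comparison}
Let $X$, $\al$ and $\nu$ be as in Theorem \ref{kato}. Let $A$ and $B$ be $m$-accretive with $D(A)\subset D(B)$.
\begin{itemize}
\item[{\rm(i)}] If $M>0$ and $\|Bx\|\le M\|Ax\|$ on $D(A)$, then for all $h\in X$ and $x^*\in X^*$,
\begin{equation}\label{comp}
|h|_{A,\al,\nu}\le KM^\al|h|_{B,\al,\nu},\qquad[x^*]_{B,\al,\nu}\le KM^\al[x^*]_{A,\al,\nu},
\end{equation}
where $K$ depends only on $r$, $c_0$ and $\al$.
\item[{\rm(ii)}] We have $(X^*,D(A^*))_{\al,\nu}\subset(X^*,D(B^*))_{\al,\nu}$. In particular, \eqref{intro-adj} holds.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Replacing $B$ by $B/M$, we may assume that $M=1$. Then $d_A\le d_B$, which gives the first inequality. We use it with an order $a\in(\al,1/r')$, with $\nu=\infty$ and with $h=Q_B(s)w$, $w\in X$. By \eqref{id2} we have $\|R_B(t)Q_B(s)\|\le2\min\{1,s/t\}$, and we conclude that
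\[
\|R_A(t)Q_B(s)\|\lesssim(s/t)^a\qquad(s,t>0).
\]
Together with \eqref{id1}, this shows that
\[
Q_B(s)=Q_A(s)Q_B(s)+\sum_{j\ge0}Q_A(2^js)\,R_A(2^{j+1}s)Q_B(s)
\]
in operator norm. Passing to adjoints gives $\|Q_B(s)^*x^*\|\lesssim\sum_{j\ge0}2^{-ja}\|Q_A(2^js)^*x^*\|$. The second inequality follows since $\al<a$.

(ii) By the closed graph theorem, (i) applies to $I+A$ and $I+B$.
\end{proof}

\begin{remark}
If $X$ is a Hilbert space, then $(X,D(A))_{\al,2}=D(A^\al)$ for every $m$-accretive $A$, see \cite{L62}. The operator $B=(A^*A)^{1/2}$ is self-adjoint and has domain $D(A)$. Hence \eqref{intro-adj} becomes $D(A^{*\al})=D(A^\al)$ for $\al<1/2$.
\end{remark}

The following converse shows that the smoothness assumption is necessary, and that the range of $\al$ is optimal up to its endpoint in each individual space.

\begin{theorem}\label{converse}
Let $X$ be any Banach space with $\dim X\ge2$, and let $0<\al<1$ and $1\le\nu\le\infty$. Assume that one of the two inequalities in \eqref{comp} holds, with $M=8$ and a fixed $K$, for all bounded $m$-accretive $A,B$ such that $\frac18\|Ax\|\le\|Bx\|\le8\|Ax\|$ on $X$. Then $\al\le1/2$, and $X$ is $r$-uniformly smooth with $r=1/(1-\al)$.
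\end{theorem}
\begin{proof}
Let $u\in X$, $\xi,\zeta\in X^*$ and $0<\mu\le1/2$ satisfy
\begin{equation}\label{data}
\|u\|=\|\xi\|=\langle u,\xi\rangle=\langle u,\zeta\rangle=1,\qquad\|\zeta\|\le(1-\mu)^{-1}.
\end{equation}
Consider the projections $\Pi_\xi=\langle\cdot,\xi\rangle u$ and $\Pi_\zeta=\langle\cdot,\zeta\rangle u$, and put
\[
A=I-(1-\mu)\Pi_\xi,\qquad B=I-(1-\mu)\Pi_\zeta .
\]
Each of these is the identity minus a contraction, so it is $m$-accretive. The operators $BA^{-1}=B(I-\Pi_\xi)+\Pi_\xi$ and $AB^{-1}=A(I-\Pi_\zeta)+\Pi_\zeta$ have norm at most $8$. Thus the hypothesis applies to this pair in either order. We have
\[
R_B(t)=\frac{I-\Pi_\zeta}{1+t}+\frac{\Pi_\zeta}{1+\mu t},
\]
and the same formula holds for $A$ and $\xi$. Let $k_1=\|t^\al/(1+t)\|_{L^\nu_*}$ and $k_2=\|t^{1-\al}/(1+t)\|_{L^\nu_*}$. Since $\|\zeta\|\le2$, $\|I-\Pi_\zeta\|\le3$ and $\Pi_\zeta^*\xi=\zeta$, we obtain for $h\in\ker\xi$
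\begin{equation}\label{test}
\begin{aligned}
|h|_{A,\al,\nu}&=k_1\|h\|,&\qquad|h|_{B,\al,\nu}&\ge\tfrac12k_1\mu^{-\al}|\langle h,\zeta\rangle|,\\
{[\xi]}_{A,\al,\nu}&=k_2\mu^\al,&{[\xi]}_{B,\al,\nu}&\ge\tfrac13k_2\|\xi-\zeta\|.
\end{aligned}
\end{equation}
So either inequality in \eqref{comp} yields a constant $K_1$ such that, for all data as in \eqref{data},
\begin{equation}\label{slice}
|\langle h,\zeta\rangle|\le K_1\mu^\al\|h\|\qquad(h\in\ker\xi).
\end{equation}

From now on we use only \eqref{slice}. Let $u$ and $\xi$ be as in \eqref{data}, and let $h\in\ker\xi$ with $\|h\|\le1/2$. Choose a norming functional $z^*$ of $u+h$, and put $\mu_0=1-|\langle u,z^*\rangle|$. Since $\|u+h\|\ge1$, we have $0\le\mu_0\le1/2$. Apply \eqref{slice} to $\zeta=z^*/\langle u,z^*\rangle$ with $\mu=\mu_0$, or with $\mu\to0$ if $\mu_0=0$. By Young's inequality,
\begin{equation}\label{flat}
\|u+h\|=(1-\mu_0)\,|1+\langle h,\zeta\rangle|\le1-\mu_0+K_1\mu_0^\al\|h\|\le1+(K_1\|h\|)^r.
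\end{equation}

To see that $r\le2$, take a two-dimensional subspace $F$ of $X$. Choose a Euclidean norm $|\cdot|\le\|\cdot\|$ on $F$ such that $|u|=\|u\|=1$ for some $u\in F$. Let $\xi$ be a Hahn--Banach extension of the scalar product with $u$. For small $h\in F$ orthogonal to $u$, \eqref{flat} gives $(1+|h|^2)^{1/2}\le1+(K_1\|h\|)^r$. Hence $r\le2$.

Finally, let $u$ be any unit vector with norming functional $\xi$, and let $\|h\|\le1/8$. Write $h=\la u+h_0$ with $h_0\in\ker\xi$, so that $|\la|\le\|h\|$ and $\|h_0\|\le2\|h\|$. Applying \eqref{flat} to $\pm h_0/(1\pm\la)$, we get
\[
\|u+h\|+\|u-h\|\le|1+\la|+|1-\la|+K_2\|h\|^r\le2+\|h\|^2+K_2\|h\|^r .
\]
For $\|h\|>1/8$ the required estimate follows from the triangle inequality.
\end{proof}

\begin{remark}
Let $X=L^p(0,1)$ with $1<p<\infty$, and let $\min\{1/2,1/p'\}<\al<1$. Then even the equality of sets in \eqref{intro-adj} fails. Indeed, $X$ does not satisfy the conclusion of Theorem \ref{converse}, so \eqref{slice} is false. Hence there are data \eqref{data} with $\mu_n^{-\al}\|\xi_n-\zeta_n\|\to\infty$. Let $A_n,B_n$ be the corresponding operators. On $\ell^p(X)$, which is isometric to $X$, the operators $A=\bigoplus\mu_n^{-1}A_n$ and $B=\bigoplus\mu_n^{-1}B_n$ are invertible and $m$-accretive, and have the same domain. By \eqref{test}, the functionals $\xi_n$, placed in the $n$-th coordinate, are bounded in the first space of \eqref{intro-adj} and unbounded in the second. By the closed graph theorem, the two spaces differ.
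\end{remark}

\section{The evolution family and its Littlewood--Paley norms}\label{sec:4}

In this section $X$ is $r$-uniformly smooth, and $A(\cdot):[0,\tau]\to\calL(D,X)$ is bounded and strongly measurable. As in \cite{ACFP07}, we call $A(\cdot)$ \emph{relatively continuous} if for each $\eps>0$ there are $\delta>0$ and $\eta\ge0$ with
\[
\|A(t)x-A(s)x\|\le\eps\|x\|_D+\eta\|x\|\qquad(x\in D,\ |t-s|\le\delta).
\]
Our standing hypothesis is the following.
\begin{itemize}
\item[{\bf(H1)}] $A(\cdot)$ is relatively continuous, and each $-A(t)$, with domain $D$, generates an analytic semigroup. There is $w\in\R$ with $\|e^{-\rho A(t)}\|\le e^{w\rho}$ for all $\rho\ge0$ and $t\in[0,\tau]$.
\end{itemize}
Adding a constant to $A(\cdot)$ does not affect admissibility, so we always normalize $w=-1$.

Divide $[0,\tau]$ into $2^n$ equal intervals. For $x\in D$, let $A_n(t)x$ be the mean of $A(\cdot)x$ over the interval containing $t$. By Lebesgue's differentiation theorem, $A_n(t)x\to A(t)x$ for almost every $t$.

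\begin{lemma}\label{uniform}
Under {\bf(H1)} there is $M$ such that $A(t)$ and $A_n(t)$ belong to $\sA(M)$ for all $t$ and all large $n$.
\end{lemma}
\begin{proof}
Fix $t_0$. There is $M_0$ with $|\la|\|x\|+\|x\|_D\le M_0\|(\la+A(t_0))x\|$ for $\re\la\ge0$. Let $B$ be a value or a mean of $A(\cdot)$ in a sufficiently small neighbourhood of $t_0$. Then $\|Bx-A(t_0)x\|\le(2M_0)^{-1}\|x\|_D+\eta\|x\|$. Hence $\la+B:D\to X$ is onto for large $\la>0$. Moreover $\re\langle Bx,Jx\rangle\ge1$ for unit vectors $x\in D$, so $\|e^{-\rho B}\|\le e^{-\rho}$ by the Lumer--Phillips theorem. In particular $\|x\|\le\|(\la+B)x\|$ for $\re\la\ge0$, and therefore
\[
|\la|\|x\|+\tfrac12\|x\|_D\le M_0(1+\eta)\|(\la+B)x\|\qquad(\re\la\ge0).
\]
Thus $B\in\sA(M)$ with $M$ independent of $B$. The lemma follows by compactness of $[0,\tau]$.
\end{proof}

Fix $\beta_0\in(1/r,1)$ once and for all. The next lemma is the point where Theorem \ref{kato} enters.

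\begin{lemma}\label{G}
Let $\beta_0<\beta<1$, $1\le\nu\le\infty$ and $\kappa=(\beta-\beta_0)/(1-\beta_0)$. For $A,B\in\sA(M)$, the operator $G=I-A^{-1}B$ extends from $D$ to a bounded operator on $X_{\beta_0}$, and this extension is bounded on $(X,D)_{\beta,\nu}$. If $\|Ay-By\|\le\eps\|y\|_D+\eta\|y\|$ on $D$, then
\begin{equation}\label{G-small}
\|Gy\|_{\beta,\nu}\lesssim\eps^\kappa\|y\|_{\beta,\nu}+\eta^\kappa\|y\|_{\beta_0}.
\end{equation}
All constants are independent of $A$, $B$, $\eps$ and $\eta$.
\end{lemma}
\begin{proof}
Since $1-\beta_0<1/r'$, \eqref{norms} and Corollary \ref{comparison} give, for $y\in D$,
\[
\|A^{-1}By\|_{\beta_0}\approx|By|_{A,1-\beta_0,1}\lesssim|By|_{B,1-\beta_0,1}\approx\|y\|_{\beta_0}.
\]
So $G$ extends to $X_{\beta_0}$ by density. Let $k(t,y)$ be the $K$-functional of $(X_{\beta_0},D)$. If $y=y_0+y_1$ with $y_0\in X_{\beta_0}$ and $y_1\in D$, then
\[
k(t,Gy)\lesssim\|y_0\|_{\beta_0}+t\eps\|y_1\|_D+t\eta\big(\|y\|_{\beta_0}+\|y_0\|_{\beta_0}\big).
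\]
We use this for $t\eta\le1$, and $k(t,Gy)\lesssim\|y\|_{\beta_0}$ otherwise. Hence
\[
k(t,Gy)\lesssim k(\eps t,y)+\min\{1,t\eta\}\|y\|_{\beta_0}.
\]
By reiteration, $(X_{\beta_0},D)_{\kappa,\nu}=(X,D)_{\beta,\nu}$, and \eqref{G-small} follows. The choice $\eps=2M$, $\eta=0$ gives the boundedness on $(X,D)_{\beta,\nu}$.
\end{proof}

For $\beta,b\in(0,1)$, $1\le\nu\le\infty$ and $0<\delta\le\infty$, let $\E$ be the Banach space of strongly measurable functions $g:(0,\delta)\to X$ with
\[
\|g\|_\E=\big\|t^b\|g(t)\|_{\beta,\nu}\big\|_{L^\nu_*(0,\delta)}<\infty .
\]
If $\nu<\infty$, the $D$-valued step functions are dense in $\E$. For $A\in\sA(M)$ we put
\[
\calS g(t)=\int_0^tAe^{-(t-s)A}g(s)\,ds .
\]
The first estimate below is the theorem of Da Prato and Grisvard \cite{DG75}, with a power weight as in \cite{PS04}. We include a proof because we need uniform constants.

\begin{lemma}\label{S}
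Let $0\le\si<\beta$. Uniformly in $\delta$ and in $A\in\sA(M)$, we have
\[
\|\calS g\|_\E\lesssim\|g\|_\E,\qquad\big\|t^{b-\beta+\si}\|\calS g(t)\|_\si\big\|_{L^\nu_*(0,\delta)}\lesssim\|g\|_\E .
\]
\end{lemma}
\begin{proof}
Extending $g$ by zero, we may take $\delta=\infty$. Let $\varphi(t)=t^b\|g(t)\|_{\beta,\nu}$. By \eqref{smoothing0},
\[
t^{b-\beta+\si}\|\calS g(t)\|_\si\lesssim\int_0^1(1-\la)^{\beta-\si-1}\la^{-b}\varphi(\la t)\,d\la .
\]
This gives the second estimate, as well as the absolute convergence of $\calS g(t)$ for almost every $t$.

For the first estimate, put $\phi(\rho,s)=s^b\rho^{2-\beta}\|A^2e^{-\rho A}g(s)\|$, and equip $(0,\infty)^2$ with the measure $d\rho\,ds/(\rho s)$. By analyticity and \eqref{norms}, $\|\phi\|_{L^\nu}\lesssim\|g\|_\E$ and $\|\calS g\|_\E\lesssim\|T\phi\|_{L^\nu}$, where
\[
T\phi(\rho,t)=\int_0^t(t/s)^b\rho^{1-\beta}(\rho+t-s)^{\beta-2}\,\phi(\rho+t-s,s)\,ds .
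\]
Splitting the integral at $s=t/2$ shows that $T1\le\frac2{1-b}+\frac2{1-\beta}$. Next we use $(t/s)^bt^{-1}\le s^{-1}$ and replace the variable $t$ by $v=\rho+t-s$. This gives
\[
\|T\phi\|_{L^1}\le\int_0^\infty\!\!\int_0^\infty\phi(v,s)\,v^{\beta-2}\int_0^v\rho^{-\beta}d\rho\;dv\,\frac{ds}s=\frac{\|\phi\|_{L^1}}{1-\beta}
\]
for every $\phi\ge0$. Hence $T$ is bounded on $L^\nu$.
\end{proof}

For large $n$, let $U_n(t,s)$ be the evolution family of the step function $A_n(\cdot)$, in the manner of \cite{K53}. It is a finite product of semigroup operators, so it is contractive.

\begin{proposition}\label{evolution}
Assume {\bf(H1)}. Then $U_n(t,s)$ converges strongly to a strongly continuous evolution family of contractions $(U(t,s))_{0\le s\le t\le\tau}$ on $X$, which has the following properties.
\begin{itemize}
\item[{\rm(i)}] If $v\in W^{1,1}(s,\tau;X)\cap L^1(s,\tau;D)$ and $f=\dot v+A(\cdot)v$, then
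\[
v(t)=U(t,s)v(s)+\int_s^tU(t,\rho)f(\rho)\,d\rho .
\]
\item[{\rm(ii)}] If $0\le\ga\le\si<1$, then $\|U(t,s)x\|_\si\lesssim(t-s)^{\ga-\si}\|x\|_\ga$ for $s<t$ and $x\in X_\ga$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Step 1: a local estimate.} Fix parameters $\beta\in(\beta_0,1)$, $b$ and $\nu$ for $\E$. Let $s\in[0,\tau)$ and $x\in D$. The interval $(0,\delta)$ is always understood to be cut off at $\tau-s$. Put $A=A(s)$ and
\begin{align*}
z(t)&=e^{-tA}x,&u_n(t)&=U_n(s+t,s)x,\\
G(t)&=I-A^{-1}A(s+t),&G_n(t)&=I-A^{-1}A_n(s+t).
\end{align*}
The function $g_n=G_nu_n$ is bounded in $D$, so it lies in $\E$. Since $\dot u_n+Au_n=Ag_n$, we have
\begin{equation}\label{fixed}
u_n=z+\calS g_n,\qquad g_n=G_nz+G_n\calS g_n .
\end{equation}
Given $\eps>0$, relative continuity provides $\eta$ such that \eqref{G-small} holds for $G(t)$ and $G_n(t)$ when $t$ is small and $n$ is large, uniformly in $s$. Lemma \ref{S} with $\si=\beta_0$ then gives
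\[
\|G_n\calS\|_{\calL(\E)}+\|G\calS\|_{\calL(\E)}\lesssim\eps^\kappa+\eta^\kappa\delta^{\beta-\beta_0}.
\]
We choose first $\eps$ and then $\delta>0$, independently of $s$, so that the left side is at most $1/2$ for large $n$. Then
\begin{equation}\label{apriori}
\|g_n\|_\E\le2\|G_nz\|_\E\lesssim\|z\|_\E .
\end{equation}
If $\nu<\infty$, then $G_n\to G$ strongly on $\E$, because these operators are uniformly bounded and converge on $D$-valued step functions. In that case
\begin{equation}\label{limit}
g_n\to g:=(I-G\calS)^{-1}Gz\ \text{ in }\E,\qquad\|g\|_\E\le2\|Gz\|_\E .
\end{equation}

\emph{Step 2: convergence.} Take $\nu=2$ and $b=1/2$, so that $\E=L^2(0,\delta;(X,D)_{\beta,2})$. Since $\beta>1/2$, \eqref{smoothing0} gives $\|\calS f(t)\|\lesssim t^{\beta-1/2}\|f\|_\E$ for $f\in\E$. By \eqref{fixed} and \eqref{limit}, $u_n$ converges uniformly on $[0,\delta]$. Contractivity extends this convergence to all $x\in X$, and composition extends it to $[0,\tau-s]$. The limit $U$ is contractive, satisfies the evolution law, and is strongly continuous in $t$. Moreover $\|U(s+t,s)x-x\|\lesssim t^{\beta-1/2}\|x\|_D$ for $t\le\delta$, and
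\[
\|U(t,s)x-U(t,s')x\|\le\|U(s',s)x-x\|\qquad(s\le s'\le t).
\]
Hence $U$ is jointly strongly continuous. To obtain (i), write the same formula for $U_n$, with $f$ replaced by $f+(A_n(\cdot)-A(\cdot))v$. This function tends to $f$ in $L^1(s,\tau;X)$.

\emph{Step 3: smoothing.} Take $\nu=\infty$, $\beta>\si$ and $b=\beta-\ga$. Then $\|z\|_\E\lesssim\|x\|_\ga$ by \eqref{smoothing0}. From \eqref{fixed}, \eqref{apriori} and Lemma \ref{S} we get $\|u_n(t)\|_\si\lesssim t^{\ga-\si}\|x\|_\ga$ for $t\le\delta$. Lower semicontinuity and density give (ii) for $t-s\le\delta$. For larger $t-s$, write $U(t,s)=U(t,t-\delta')U(t-\delta',s)$ with a small fixed $\delta'$, and apply the case $\ga=0$ to the first factor.
\end{proof}

\begin{theorem}\label{LP}
Let $X$ be $r$-uniformly smooth, $1\le\theta<\infty$ and $0<\ga<1$.
\begin{itemize}
\item[{\rm(i)}] We have $N_\theta(A,x)\approx N_\theta(B,x)$ for $x\in D$, uniformly in $A,B\in\sA(M)$.
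\item[{\rm(ii)}] Assume {\bf(H1)}, and let $B\in\sA$ be arbitrary. Then
\[
\big\|t^\ga\|U(s+t,s)x\|_\ga\big\|_{L^\theta_*(0,\tau-s)}\lesssim N_\theta(B,x)\qquad(x\in D),
\]
uniformly in $s\in[0,\tau)$. For $s=0$ the reverse inequality holds as well.
\end{itemize}
\end{theorem}
\begin{proof}
We use the space $\E$ with $\nu=\theta$ and $b=\beta>\max\{\beta_0,\ga\}$.

(i) Let $\delta=\infty$, $z(t)=e^{-tA}x$, $v(t)=e^{-tB}x$ and $G=I-A^{-1}B$. Then $z=v-\calS Gv$. Lemmas \ref{G} and \ref{S} give $\|z\|_\E\lesssim\|v\|_\E$. Now use \eqref{LP0} and symmetry.

(ii) We keep the notation of Step 1 above and put $u(t)=U(s+t,s)x$. Then $u=z+\calS g$ and $g=Gu$ on $(0,\delta)$. By Lemma \ref{S} and \eqref{limit},
\begin{equation}\label{freezing}
\big\|t^\ga\|u(t)-z(t)\|_\ga\big\|_{L^\theta_*(0,\delta)}\lesssim\|Gz\|_\E\lesssim\|z\|_\E .
\end{equation}
In view of \eqref{LP0} and (i), this proves the upper estimate on $(0,\delta)$. For $t\ge\delta$, Proposition \ref{evolution}(ii) gives $\|u(t)\|_\ga\lesssim\|u(t')\|_\ga$ for all $t'\in(\delta/2,\delta)$, and this controls the remaining interval.

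Let $s=0$. Since $z=u-\calS Gu$, we have $N_\theta(B,x)\lesssim\|z\|_\E\lesssim\|u\|_\E$. Finally, Proposition \ref{evolution}(ii) gives $t^\beta\|u(t)\|_\beta\lesssim t^\ga\|u(t/2)\|_\ga$, which yields the reverse inequality.
\end{proof}

\begin{remark}\label{diagonal}
Let $Ae_k=2^ke_k$, $k\ge0$, on $\ell^p$ with $1\le p<\infty$. For $x_n=e_1+\dots+e_n$ one has $N_\theta(A,x_n)\approx n^{1/\theta}$. Thus Proposition \ref{LPS} fails on $\ell^q$ for $\theta<q$. On $\ell^1$, the formula
\[
e^{-tB}e_k=e^{-2^kt}e_k+\big(e^{-t}-e^{-2^kt}\big)e_0
\]
defines a second operator $B\in\sA$ with the same domain. The coordinates of $Be^{-tB}x_n$ add up to $ne^{-t}$, so $N_\theta(B,x_n)\gtrsim n$. Hence Theorem \ref{LP} fails for $\theta>1$ if the smoothness assumption is dropped.
\end{remark}

\section{The stability of admissibility under perturbations of top order}\label{sec:5}

Let $1<\theta<\infty$. Except in Proposition \ref{criterion}, we assume that $X$ is $r$-uniformly smooth and that {\bf(H1)} holds. The output $CU(\cdot,s)x$, $x\in D$, is well defined in each of the following two cases.
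\begin{itemize}
\item[(a)] $C\in\calL(X_\si,Y)$ for some $\si<1$. This follows from Proposition \ref{evolution}(ii).
\item[(b)] $C\in\calL(D,Y)$, and every $A(t)$ has maximal regularity. Indeed, by \cite[Theorem 2.7]{ACFP07}, the problem $\dot v+A(\cdot)v=f$, $v(s)=x$, then has a unique solution in $W^{1,2}(s,\tau;X)\cap L^2(s,\tau;D)$ for all $x\in D$ and $f\in L^2(s,\tau;X)$. By Proposition \ref{evolution}(i), $U$ is the evolution family considered in \cite{ACFP07,EHK22}.
\end{itemize}

\begin{definition}\label{def-adm}
An operator $C$ as in (a) or (b) belongs to $\sO(A(\cdot))$ if there is $c>0$ such that
\begin{equation}\label{adm}
\int_s^\tau\|CU(t,s)x\|^\theta dt\le c^\theta\|x\|^\theta\qquad(x\in D,\ 0\le s<\tau).
\end{equation}
\end{definition}

Let $\sW$ be the set of operators that satisfy \eqref{weiss}. By real interpolation, $\sW=\calL(X_{1/\theta},Y)$. The next result extends Le Merdy's theorem to \eqref{system} and shows that its criterion is a property of the domain.

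\begin{theorem}\label{weiss-thm}
Let $X$ be $r$-uniformly smooth and assume {\bf(H1)}. Then $\sO(A(\cdot))\subset\sW$, and the following assertions are equivalent.
\begin{itemize}
\item[{\rm(i)}] $\sO(A(\cdot))=\sW$ for every Banach space $Y$.
\item[{\rm(ii)}] For some $B\in\sA$ we have $N_\theta(B,x)\lesssim\|x\|$ on $D$.
\item[{\rm(iii)}] For every $B\in\sA$ we have $N_\theta(B,x)\lesssim\|x\|$ on $D$.
\end{itemize}
They hold if $X$ is $q$-uniformly convex and $\theta\ge q$.
\end{theorem}
\begin{proof}
Let $C$ satisfy \eqref{adm}, and let $0<h\le\tau$. For $f\in L^2(0,h;X)$ put $v_f(t)=\int_0^tU(t,s)f(s)\,ds$. In both cases (a) and (b), the map $f\mapsto Cv_f$ is continuous into $L^2(0,h;Y)$. We claim that
\begin{equation}\label{L1}
\|Cv_f\|_{L^\theta(0,h;Y)}\le c\|f\|_{L^1(0,h;X)}.
\end{equation}
By density and Fatou's lemma we may assume that $f\in C([0,h];D)$. Let $s_i=ih/n$, and put $f_n(s)=U(s,s_i)f(s_i)$ on $[s_i,s_{i+1})$. Then $f_n\to f$ uniformly in $X$, and
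\[
v_{f_n}(t)=\sum_{s_i<t}\min\{t-s_i,h/n\}\,U(t,s_i)f(s_i).
\]
Hence $\|Cv_{f_n}\|_{L^\theta}\le c\frac hn\sum_{i<n}\|f(s_i)\|$, and \eqref{L1} follows in the limit.

For $x\in D$ and $f(t)=x+tA(t)x$, Proposition \ref{evolution}(i) gives $v_f(t)=tx$. So \eqref{L1} yields $h^{1/\theta}\|Cx\|\lesssim\|x\|+h\|x\|_D$ for all $h\in(0,\tau]$. Choosing $h$ proportional to $\|x\|/\|x\|_D$, we obtain \eqref{weiss}.

Assertions (ii) and (iii) are equivalent by Theorem \ref{LP}(i). They imply (i) by the upper estimate in Theorem \ref{LP}(ii) with $\ga=1/\theta$. Conversely, if (i) holds, then the inclusion of $D$ into $Y=X_{1/\theta}$ is admissible, and the lower estimate gives (iii). The last statement is Proposition \ref{LPS}.
\end{proof}

By Remark \ref{diagonal}, the Weiss condition is too weak in general when $\theta<q$. We replace it by a condition which still refers only to $X$ and $D$. Let $\sR$ be the set of all $C\in\calL(D,Y)$ for which there is $c>0$ with
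\begin{equation}\label{rad}
\Big(\sum_{k=0}^n2^{-k}\|Cv_k\|^\theta\Big)^{1/\theta}\le c\max_{\eps_k=\pm1}\Big(\Big\|\sum_{k=0}^n\eps_kv_k\Big\|+\Big\|\sum_{k=0}^n\eps_k2^{-k}v_k\Big\|_D\Big)
\end{equation}
for all $n$ and all $v_0,\dots,v_n\in D$. Sums with a single nonzero term show that $\sR\subset\sW$. Related randomized resolvent conditions were used in \cite{LM04,HK06} to characterize a different notion of admissibility, defined by square functions.

\begin{proposition}\label{criterion}
Let $X$ be any Banach space. If $-B:D\to X$ generates a $C_0$-semigroup, then $\sO(B)\subset\sR$. Equality holds if $B\in\sA(M)$ has a bounded $H^\infty$-calculus on a sector $|\arg\zeta|<\phi$ with $\phi<\pi/2$. The admissibility constant of $C\in\sR$ then depends on $B$ only through $M$, $\phi$ and the bound of the calculus.
\end{proposition}
\begin{proof}
Let $C\in\sO(B)$. After a shift the semigroup is exponentially stable, and $\Psi y=Ce^{-\cdot B}y$ extends to a bounded operator from $X$ to $L^\theta(0,\infty;Y)$. Put $y_k=v_k+2^{-k}Bv_k$ and $I_j=[2^{-j},2^{1-j})$. Then $Cv_k=2^k\int_0^\infty e^{-2^kt}\,\Psi y_k(t)\,dt$, and H\"older's inequality gives
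\[
2^{-k/\theta}\|Cv_k\|\le\sum_{m\in\mathbb Z}2^{-m/\theta'}e^{-2^{-m}}\,\|\Psi y_k\|_{L^\theta(I_{k+m};Y)}.
\]
The coefficients are summable in $m$. Let $y_\eps=\sum_k\eps_ky_k$. Then $y_k$ is the average of $\eps_ky_\eps$ over all signs. For fixed $m$ the intervals $I_{k+m}$ are disjoint, so Jensen's inequality yields
\[
\sum_k\|\Psi y_k\|^\theta_{L^\theta(I_{k+m};Y)}\le\|\Psi\|^\theta\max_\eps\|y_\eps\|^\theta .
\]
Now \eqref{rad} follows from Minkowski's inequality.

Conversely, let $C\in\sR$ and $\psi(\zeta)=e^{-\zeta}-e^{-2\zeta}$. The functions $\sum_k\eps_k\psi(2^{-k}\rho\zeta)$ and $\sum_k\eps_k2^{-k}\zeta\,\psi(2^{-k}\rho\zeta)$ are bounded on the sector, uniformly in $n$, in the signs and in $\rho\in[1,2]$. Apply \eqref{rad} to $v_k=\psi(2^{-k}\rho B)x$ and integrate the $\theta$-th power over $\rho$. This gives $\|C\psi(\cdot B)x\|_{L^\theta(0,2;Y)}\lesssim\|x\|$. The same bound holds on $(2,\infty)$ because $\|Be^{-tB}\|\le Me^{1-t}$ for $t\ge1$. Finally $e^{-tB}x=\sum_{m\ge0}\psi(2^mtB)x$ in $D$, and so
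\[
\|Ce^{-\cdot B}x\|_{L^\theta(0,\infty;Y)}\le\sum_{m\ge0}2^{-m/\theta}\|C\psi(\cdot B)x\|_{L^\theta(0,\infty;Y)}\lesssim\|x\|.\qedhere
\]
\end{proof}

For $1<\theta<q$ define $\rho_0$ by $1/\rho_0=1/\theta-1/q$. In this range we need one more hypothesis.
\begin{itemize}
\item[{\bf(H2)}] There are $\eta\ge0$, $\rho\in(0,\rho_0)$ and a bounded measurable function $\om\ge0$ such that $\int_0^\tau\om(t)^\rho\,dt/t<\infty$ and
\[
\|A(t)x-A(s)x\|\le\om(|t-s|)\|x\|_D+\eta\|x\|\qquad(x\in D,\ s,t\in[0,\tau]).
\]
Moreover, the operators $A(t)$ have a bounded $H^\infty$-calculus on a common sector of angle less than $\pi/2$, with a common bound.
\end{itemize}

\begin{remark}\label{automatic}
The Dini type condition of \cite{EHK22,Kh22} implies the first part of {\bf(H2)} with $\rho=1$. A logarithmic modulus $\om(t)=|\log t|^{-a}$ near zero is also allowed, provided that $a>1/\theta-1/q$. The second part follows from {\bf(H1)} if $X$ is a Hilbert space, or if $X=L^p$ and the semigroups are positive. For a single operator this is known, see \cite[Theorems 2.10 and 2.11]{F14}. Uniformity follows by applying these theorems to direct sums $\bigoplus_nA(t_n)$, which generate analytic contraction semigroups by Lemma \ref{uniform}.
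\end{remark}

\begin{theorem}\label{small}
Let $X$ be $r$-uniformly smooth and $q$-uniformly convex, and let $1<\theta<q$. Under {\bf(H1)--(H2)} we have $\sO(A(\cdot))=\sR$.
\end{theorem}
\begin{proof}
Both sets lie in $\sW$, so let $C\in\calL(X_{1/\theta},Y)$. We use \eqref{freezing} with $\ga=1/\theta$, taking $\beta$ so close to $1$ that $\kappa\rho_0\ge\rho$. By \eqref{G-small}, H\"older's inequality, \eqref{smoothing0}, \eqref{LP0} and Proposition \ref{LPS},
\[
\|Gz\|_\E\lesssim\|\om^\kappa\|_{L^{\rho_0}_*(0,\tau)}\,N_q(A(s),x)+\eta^\kappa\|t^{\beta-\beta_0}\|_{L^\theta_*(0,\tau)}\|x\|\lesssim\|x\|.
\]
For $t\ge\delta$ we use Proposition \ref{evolution}(ii) and \eqref{smoothing0}. Altogether,
\[
\int_0^{\tau-s}\big\|CU(s+t,s)x-Ce^{-tA(s)}x\big\|^\theta dt\lesssim\|x\|^\theta\qquad(x\in D),
\]
uniformly in $s$. If $C\in\sO(A(\cdot))$, it follows that $C\in\sO(A(0))\subset\sR$. If $C\in\sR$, then Proposition \ref{criterion} shows that $C$ is admissible for all $A(s)$ with a common constant, and hence $C\in\sO(A(\cdot))$.
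\end{proof}

\begin{corollary}\label{invariance}
Let $X$ be $r$-uniformly smooth and $q$-uniformly convex. Assume that $A(\cdot)$ and $A(\cdot)+P(\cdot)$ both satisfy {\bf(H1)}. If $\theta<q$, assume that both satisfy {\bf(H2)} as well. Then \eqref{intro-inv} holds for every Banach space $Y$.
\end{corollary}
\begin{proof}
Since $\sO(A(t_0))\subset\sW$, this set coincides with the one that Definition \ref{def-adm} assigns to the constant family $A(t_0)$. All three sets in \eqref{intro-inv} are thus equal to $\sW$ if $\theta\ge q$, and to $\sR$ if $\theta<q$.
\end{proof}

\section{Examples}\label{sec:6}

The first example is a perturbation of top order. The second concerns the endpoint in Kato's theorem.

\subsection{A heat equation with a time-dependent inverse square potential}
Let $n\ge3$, $1<p<n/2$, $X=L^p(\R^n)$ and $D=W^{2,p}(\R^n)$. Let $b:[0,\tau]\to L^\infty(\R^n)$ be continuous and nonnegative, of arbitrary size, and put
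\[
P(t)u=b(t)|x|^{-2}u,\qquad A(t)=-\Delta+P(t).
\]
By Rellich's inequality $\||x|^{-2}u\|_p\lesssim\|u\|_D$, the map $A(\cdot)$ is continuous into $\calL(D,X)$. For fixed $t$, the associated Schr\"odinger semigroup is symmetric and dominated by the heat semigroup. It is positive, contractive and analytic on $X$, see \cite{O05}. Let $-H$ be its generator. If $u=(I+H)^{-1}f$, then $|u|\le(I-\Delta)^{-1}|f|$. Hence $P(t)u\in X$, and the equation $u-\Delta u=f-P(t)u$ gives $u\in D$. So the accretive operator $A(t)$ extends $H$, and the two coincide. Thus {\bf(H1)} holds.

Since $X_{1/\theta}=B^{2/\theta}_{p,1}(\R^n)$, Theorem \ref{weiss-thm} gives
\[
\sO(A(\cdot))=\sO(-\Delta)=\calL\big(B^{2/\theta}_{p,1}(\R^n),Y\big)\qquad(\theta\ge\max\{2,p\}).
\]
For instance, the trace on a hyperplane, with values in $L^p(\R^{n-1})$, is $L^{2p}$-admissible. If $p\le2$, the gradient, with values in $L^p(\R^n)^n$, is $L^2$-admissible. If $b$ is Dini continuous, then Remark \ref{automatic} and Corollary \ref{invariance} give $\sO(A(\cdot))=\sO(-\Delta)$ for all $\theta\in(1,\infty)$.

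Already for $b\equiv1$, dilations show that $P$ does not satisfy \eqref{weiss} for any $\theta>1$. So $P$ is not a perturbation of $-\Delta$ of the kind treated in \cite{HI06,EHK22}.

\subsection{A transport equation and the Poisson semigroup on the half-line}
Let $1<p\le2$, so that $X=L^p(0,\infty)$ is $p$-uniformly smooth, and let $D=W^{1,p}_0(0,\infty)$. Let $A=d/dx$ on $D$. Let $-B$ be the generator of the Poisson semigroup acting on odd functions on $\R$, identified with functions on $(0,\infty)$. Both operators are $m$-accretive. By the boundedness of the Hilbert transform,
\[
D(A)=D(B)=D,\qquad D(A^*)=W^{1,p'}(0,\infty),\qquad D(B^*)=W_0^{1,p'}(0,\infty).
\]
Corollary \ref{comparison} recovers the classical fact that the boundary condition is not seen by the interpolation spaces of order $\al<1/p'$.

Now let $f(x)=e^{-x}$, which belongs to $D(A^*)$. Every $g\in D(B^*)$ satisfies $\|g\|_{L^{p'}(0,t)}\le t\|g'\|_{p'}$. Therefore
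\[
\|f-g\|_{p'}+t\|g'\|_{p'}\ge\|f\|_{L^{p'}(0,t)}\ge e^{-1}t^{1/p'}\qquad(0<t\le1).
\]
It follows that $f\notin(X^*,D(B^*))_{1/p',\nu}$ for $\nu<\infty$. Thus, for every $r\in(1,2]$, the endpoint $\al=1/r'$ has to be excluded in Theorem \ref{kato} and Corollary \ref{comparison}. For $p=2$ this is essentially the example of Lions \cite{L62}.

\begin{thebibliography}{99}

\bibitem{A95} H. Amann, \emph{Linear and Quasilinear Parabolic Problems, Vol. I}, Birkh\"auser, 1995.

\bibitem{ACFP07} W. Arendt, R. Chill, S. Fornaro and C. Poupaud, $L^p$-maximal regularity for non-autonomous evolution equations, \emph{J. Differential Equations} 237 (2007), 1--26.

\bibitem{BCL94} K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, \emph{Invent. Math.} 115 (1994), 463--482.

\bibitem{BDE10} H. Bounit, A. Driouich and O. El-Mennaoui, A direct approach to the Weiss conjecture for bounded analytic semigroups, \emph{Czechoslovak Math. J.} 60 (2010), 527--539.

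\bibitem{B73} R. E. Bruck, Nonexpansive projections on subsets of Banach spaces, \emph{Pacific J. Math.} 47 (1973), 341--355.

\bibitem{CS70} H. B. Cohen and F. E. Sullivan, Projecting onto cycles in smooth, reflexive Banach spaces, \emph{Pacific J. Math.} 34 (1970), 355--364.

\bibitem{DG75} G. Da Prato and P. Grisvard, Sommes d'op\'erateurs lin\'eaires et \'equations diff\'erentielles op\'erationnelles, \emph{J. Math. Pures Appl.} 54 (1975), 305--387.

\bibitem{D88} Z. Ditzian, On the Marchaud-type inequality, \emph{Proc. Amer. Math. Soc.} 103 (1988), 198--202.

\bibitem{EHK22} O. El Mennaoui, S. Hadd and Y. Kharou, On the admissibility of observation operators in the context of maximal regularity, arXiv:2204.09844.

\bibitem{F14} S. Fackler, Regularity properties of sectorial operators: counterexamples and open problems, arXiv:1407.1142.

\bibitem{HK06} B. H. Haak and P. C. Kunstmann, Admissibility of unbounded operators and wellposedness of linear systems in Banach spaces, \emph{Integral Equations Operator Theory} 55 (2006), 497--533.

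\bibitem{HK07} B. H. Haak and P. C. Kunstmann, Weighted admissibility and wellposedness of linear systems in Banach spaces, \emph{SIAM J. Control Optim.} 45 (2007), 2094--2118.

\bibitem{HI06} S. Hadd and A. Idrissi, On the admissibility of observation for perturbed $C_0$-semigroups on Banach spaces, \emph{Systems Control Lett.} 55 (2006), 1--7.

\bibitem{HN19} T. Hyt\"onen and A. Naor, Heat flow and quantitative differentiation, \emph{J. Eur. Math. Soc.} 21 (2019), 3415--3466.

\bibitem{KKW06} N. Kalton, P. Kunstmann and L. Weis, Perturbation and interpolation theorems for the $H^\infty$-calculus with applications to differential operators, \emph{Math. Ann.} 336 (2006), 747--801.

\bibitem{K53} T. Kato, Integration of the equation of evolution in a Banach space, \emph{J. Math. Soc. Japan} 5 (1953), 208--234.

\bibitem{K61} T. Kato, Fractional powers of dissipative operators, \emph{J. Math. Soc. Japan} 13 (1961), 246--274.

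\bibitem{Kh22} Y. Kharou, On the admissibility of observation operators for evolution families, \emph{Semigroup Forum} 105 (2022).

\bibitem{LM03} C. Le Merdy, The Weiss conjecture for bounded analytic semigroups, \emph{J. London Math. Soc.} 67 (2003), 715--738.

\bibitem{LM04} C. Le Merdy, On square functions associated to sectorial operators, \emph{Bull. Soc. Math. France} 132 (2004), 137--156.

\bibitem{L62} J.-L. Lions, Espaces d'interpolation et domaines de puissances fractionnaires d'op\'erateurs, \emph{J. Math. Soc. Japan} 14 (1962), 233--241.

\bibitem{L95} A. Lunardi, \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}, Birkh\"auser, 1995.

\bibitem{O05} E. M. Ouhabaz, \emph{Analysis of Heat Equations on Domains}, Princeton University Press, 2005.

\bibitem{PS04} J. Pr\"uss and G. Simonett, Maximal regularity for evolution equations in weighted $L_p$-spaces, \emph{Arch. Math.} 82 (2004), 415--431.

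\bibitem{T78} H. Triebel, \emph{Interpolation Theory, Function Spaces, Differential Operators}, North-Holland, 1978.

\bibitem{X18} Q. Xu, Vector-valued Littlewood--Paley--Stein theory for semigroups II, arXiv:1803.05107.

\bibitem{X21} Q. Xu, Holomorphic functional calculus and vector-valued Littlewood--Paley--Stein theory for semigroups, arXiv:2105.12175.

\end{thebibliography}

\end{document}
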